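# A HYBRID EXTRAGRADIENT METHOD WITH THE OPTIMAL RATE IN NORM FOR EQUILIBRIUM PROBLEMS, PSEUDOMONOTONE VARIATIONAL INEQUALITIES AND FIXED POINTS UNDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding the nearest common solution of an equilibrium problem, a Lipschitz pseudomonotone variational inequality and countably many nonexpansive fixed point problems. We modify the method of Yao, Liou and Kang so that each step evaluates only one of the nonexpansive mappings. The new method converges strongly under their hypotheses on the data, with no condition on the iterates. Under an error bound with modulus $\omega$, where $\omega(t)/t$ is nondecreasing, it needs no weak continuity and has an explicit rate in norm, although it does not use $\omega$. For a Hölder error bound of exponent $\gamma\in(0,1]$ the rate is $n^{-\gamma/(4-2\gamma)}$. For every such modulus with $\omega(t)\le t/8$, we prove in $\ell^2$ that no deterministic or randomized method based on evaluations of the operator improves the worst-case bound by more than a constant factor.

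**Key Words and Phrases:** Equilibrium problem, pseudomonotone variational inequality, nonexpansive mapping, CQ method, error bound, oracle complexity.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15, 90C60.

## 1. Introduction

Hybrid projection methods are used for common solution problems because they converge in norm and their limit is the solution nearest to the starting point. The purpose of this paper is to determine how fast this nearest solution can be approached when an error bound holds, and to give a hybrid method that attains that speed.

We first recall the relevant methods. The extragradient method is due to Korpelevich [7]. The CQ method goes back to Haugazeau [5] and was applied to nonexpansive mappings by Nakajo and Takahashi [10]. Nadezhkina and Takahashi [9] combined the two for monotone operators. Yao, Liou and Kang [15] then considered
$$\Omega=EP(F,B)\cap VI(C,A)\cap\bigcap_{i\ge1}Fix(S_i)$$
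and the iteration
$$\begin{cases}u_n=T_\mu(x_n-\mu Bx_n),\quad y_n=P_C(u_n-\lambda_nAu_n),\\ z_n=\alpha_nx_n+(1-\alpha_n)W_nP_C(u_n-\lambda_nAy_n),\\ C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{1.1}$$
Here $T_\mu$ is the resolvent of $F$, and $W_n=U_{n,1}$, where $U_{n,n+1}=I$ and $U_{n,i}=\xi_iS_iU_{n,i+1}+(1-\xi_i)I$ with $0<\xi_i\le\xi<1$. For a pseudomonotone, Lipschitz and $(w,s)$-sequentially continuous $A$, they proved that $x_n\to P_\Omega x_0$ if and only if
$$\liminf_n\langle Ax_n,x-x_n\rangle\ge0,\quad\forall x\in C.\tag{1.2}$$

**Remark 1.1.** (1) The theorem of [15] gives no rate, and step $n$ of (1.1) evaluates $n$ of the mappings $S_i$. The recent convergence theorem of Uba [14] for countably many monotone problems is also qualitative.

(2) Error bounds are known to give rates of convergence to *some* solution, and these rates are linear under a linear error bound [2, 13]. That solution need not be $P_\Omega x_0$.

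(3) The closest quantitative work known to us is that of Pang [12]. For convex constraints satisfying a linear metric inequality, he obtained the rate $O(1/n)$ in objective value for a generalized Haugazeau method. He also gave examples of slow convergence.

This leads to a question: given an error bound, what is the best rate at which any method can approach $P_\Omega x_0$?

We answer it up to constant factors. Theorem 3.1 gives the method and its rate. Theorem 3.2 gives a matching lower bound, with data satisfying all the hypotheses of [15]. For example, under a linear error bound with constant $\kappa\ge8$ and with $\operatorname{dist}(x_0,\Omega)\le R$, the optimal worst-case error has order $R\min\{1,\kappa/\sqrt n\}$. Our method halves the initial error in $O(\kappa^2)$ steps, whereas (1.1), with admissible step sizes, can need order $\kappa^4$ steps (Proposition 3.4).

Several ingredients come from earlier work. Deepening $C_n$ by a known decrease of the distance is a device of Marino and Xu [8]; see also [6]. Controls that visit each index within windows of its own length appear in [3]. For finitely many constraints, our upper bound rests on a recursion of the kind used in [12]. To our recollection, the Hölder exponent has also occurred in upper bounds for Halpern-type schemes. Polyhedra whose faces are discovered one at a time are a classical source of lower bounds [11]; see also [12] for projection methods.

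The main new point is that arbitrarily many such faces can be hidden in one nonexpansive mapping, with an error bound independent of their number. The mapping performs one pass of a sorting procedure. For the upper bound, a bisection argument handles infinitely many constraints at a fixed cost per step.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We use standard facts from [1]. The projection $P_C$ is characterized by $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$, and both $P_C$ and $2P_C-I$ are nonexpansive. If $S:C\to C$ is nonexpansive, $w_n\rightharpoonup w$ and $w_n-Sw_n\to0$, then $w\in Fix(S)$ (demiclosedness).

A mapping $A:C\to H$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is *$(w,s)$-sequentially continuous* if $w_n\rightharpoonup w$ implies $Aw_n\to Aw$. A mapping $B$ is *$\alpha$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$. We write
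$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
$$EP(F,B)=\{x\in C:F(x,y)+\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
For continuous pseudomonotone $A$, Minty's lemma gives $VI(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \forall y\in C\}$, a closed convex set.

The bifunction $F:C\times C\to\mathbb R$ is subject to the usual conditions:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** ([4]) *Assume (H1)–(H4) and let $\mu>0$. For each $x\in H$ there is exactly one $z=T_\mu x\in C$ with $F(z,y)+\mu^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_\mu$ is firmly nonexpansive.*

If $B$ is $\alpha$-inverse-strongly monotone and $0<\mu<2\alpha$, it follows that $J=T_\mu(I-\mu B)$ is nonexpansive and $Fix(J)=EP(F,B)$.

**Lemma 2.2.** *If $u\in C$, $v\in H$ and $0<\lambda\le\lambda'$, then*
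$$\|u-P_C(u-\lambda'v)\|\le(\lambda'/\lambda)\|u-P_C(u-\lambda v)\|.$$

*Proof.* We recall the standard argument. Let $y=P_C(u-\lambda v)$, $y'=P_C(u-\lambda'v)$, $q=\|u-y\|$ and $q'=\|u-y'\|$. The two projection inequalities give $\langle(u-y)/\lambda-(u-y')/\lambda',y-y'\rangle\ge0$. By the Cauchy–Schwarz inequality, $(q-q')(q/\lambda-q'/\lambda')\le0$, and the claim follows. ∎

**The control.** Fix $\beta_1\ge\beta_2\ge\cdots$ in $\{2^{-j}:j\ge1\}$ with $\sum_i\beta_i\le1$. Fix indices $i(n)$, $n\ge1$, such that
$$\text{any }1/\beta_i\text{ consecutive positive integers include an }n\text{ with }i(n)=i.\tag{2.1}$$
To construct them, assign to $i=1,2,\dots$ in turn a residue class modulo $1/\beta_i$ disjoint from the earlier classes. This is possible because the earlier classes are unions of classes modulo $1/\beta_i$ and have total density less than one. Put $i(n)=1$ for unassigned $n$.

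**Error bounds.** Let $A$ be $k$-Lipschitz, let the $S_i$ be nonexpansive, and let $\Omega\neq\emptyset$. For $x\in C$ put
$$r_E(x)=\|x-Jx\|,\quad r_A(x)=\|x-P_C(x-k^{-1}Ax)\|,\quad r_i(x)=\|x-S_ix\|,$$
$$r(x)=\max\Big\{r_E(x),\ r_A(x),\ \sup_i\beta_ir_i(x)\Big\},\qquad d(x)=\operatorname{dist}(x,\Omega).$$
The functions $r_E$ and $r_i$ are $2$-Lipschitz, and $r_A$ is $3$-Lipschitz. The zero set of $r$ is $\Omega$, so $r\le3d$.

Let $R>0$. A *modulus* is a continuous function $\omega$ on $[0,R]$ such that $\omega(0)=0$ and $\omega(t)/t$ is positive and nondecreasing on $(0,R]$. We say that the *$(R,\omega)$ error bound* holds if $d(x_0)\le R$ and
$$\omega(d(x))\le r(x)\quad\text{for all }x\in C\text{ with }\|x-P_\Omega x_0\|\le R.\tag{2.2}$$
The rates will be expressed through
$$\tau_n=\max\{t\in[0,R]:n\,\omega(t)^2\le Rt\}.\tag{2.3}$$
The sequence $\{\tau_n\}$ is positive and nonincreasing, and it tends to $0$. The Hölder bound $d\le\kappa r^\gamma$, $0<\gamma\le1$, corresponds to $\omega(t)=(t/\kappa)^{1/\gamma}$, for which
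$$\tau_n=\min\big\{R,\ (R\kappa^{2/\gamma}/n)^{\gamma/(2-\gamma)}\big\}.\tag{2.4}$$

**Remark 2.3.** (1) In finite dimensions, (2.2) always holds for some modulus. Let $m(s)$ be the smaller of $1$ and the infimum of $r(x)$ over the points in (2.2) with $d(x)\ge s$. This function is nondecreasing, and it is positive for $s>0$ by compactness. One can take $\omega(t)=R^{-1}\int_0^tm(s)\,ds$.

(2) The definition of $W_n$ gives $\|x-W_nx\|\le\sum_i\xi^ir_i(x)$. We may choose $\beta_i\ge1/(2i(i+1))$, and then this sum is at most a constant times $r(x)$. Hence an error bound expressed through $W=\lim_nW_n$ implies (2.2), up to a constant factor in $\omega$.

## 3. Main results

**Theorem 3.1.** *Let $F$ satisfy (H1)–(H4), let $A:C\to H$ be pseudomonotone and $k$-Lipschitz, let $B:C\to H$ be $\alpha$-inverse-strongly monotone, and let $S_i:C\to C$, $i\ge1$, be nonexpansive. Assume $\Omega\ne\emptyset$. Let $\mu\in(0,2\alpha)$ and $\{\lambda_n\}\subset[a,b]\subset(0,1/k)$, and put*
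$$\theta=\min\Big\{1-\frac{\mu}{2\alpha},\ 1-b^2k^2\Big\},\qquad L=2+\frac{4+(ak)^{-1}}{\sqrt\theta}.$$
*Starting from $x_1=x_0\in C$, with a control satisfying (2.1), define*
$$\begin{cases}u_n=T_\mu(x_n-\mu Bx_n),\\ y_n=P_C(u_n-\lambda_nAu_n),\quad t_n=P_C(u_n-\lambda_nAy_n),\\ z_n=\frac12(t_n+S_{i(n)}t_n),\\ \rho_n=\big(\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|t_n-z_n\|^2\big)^{1/2},\\ C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2-\theta\rho_n^2\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{3.1}$$
*The iteration is well defined, and the following statements hold.*

*(a) If $A$ is $(w,s)$-sequentially continuous or monotone, then $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_\Omega x_0$.*

*(b) If an $(R,\omega)$ error bound holds, the same conclusion holds with no further assumption on $A$, and*
$$\|x_n-P_\Omega x_0\|\le6L\sqrt{R\tau_n},\quad\forall n\ge1.\tag{3.2}$$

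By an *$n$-query method* we mean a procedure that evaluates $A$ at points $X_1,\dots,X_n$ and returns a point $X_{n+1}$. Each $X_j$ is a measurable function of a random seed and of the earlier answers. The method may depend in any way on $n$, $R$, $\omega$, $k$ and all the data other than $A$. No linear span condition is imposed.

**Theorem 3.2.** *Let $H=C=\ell^2$, $B=0$ and $S_i=I$ for all $i$. Fix $k,\mu,R>0$, an integer $n\ge1$, and a modulus with $\omega(R)\le R/8$. There are a point $x_0$ and a bifunction $F$ satisfying (H1)–(H4) with the following property. For every $n$-query method there is a monotone, $k$-Lipschitz, $(w,s)$-sequentially continuous mapping $A$ such that $0\in\Omega$, the $(R,\omega)$ error bound holds, and*
$$\|X_{n+1}-P_\Omega x_0\|\ge\frac1{64}\sqrt{R\tau_n}\tag{3.3}$$
*with probability at least $1/2$.*

Since $0\in\Omega$, the lower bound holds even when one common solution is known in advance.

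**Corollary 3.3.** *Fix the parameters of Theorem 3.1 and a modulus with $\omega(R)\le R/8$. Consider the problems of that theorem in $\ell^2$ which satisfy the $(R,\omega)$ error bound. The best worst-case expected error of an $n$-query method lies between $\frac1{128}\sqrt{R\tau_n}$ and $9L\sqrt{R\tau_n}$. The same is true if $A$ is also required to be monotone and $(w,s)$-sequentially continuous.*

*In particular, under $d\le\kappa r^\gamma$ with $\kappa\ge8^\gamma R^{1-\gamma}$, the optimal order in $n$ is $n^{-\gamma/(4-2\gamma)}$. For $\gamma=1$ the optimal error has order $R\min\{1,\kappa/\sqrt n\}$.*

**Proposition 3.4.** *There is an absolute constant $c>0$ with the following property. For each $\kappa\ge1$ there are data in $\mathbb R^3$ satisfying the hypotheses of [15], with $k=1$, $d(x_0)=1$ and $d\le\kappa r$ on $C$, and there are step sizes $\lambda_n\in\{1/4,1/2\}$, such that (1.1) with $\alpha_n=0$ has error at least $9/10$ throughout its first $\lfloor c\kappa^4\rfloor$ steps.*

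The proof of Theorem 3.1 is divided into three lemmas, in which its general hypotheses are assumed. We write
$$p=P_\Omega x_0,\quad R_0=\|p-x_0\|,\quad E_n=R_0^2-\|x_n-x_0\|^2,\quad s_n=\|x_{n+1}-x_n\|.$$

**Lemma 3.5.** *The iteration (3.1) is well defined, $\Omega\subset C_n\cap Q_n$, and*
$$\|x_n-p\|^2\le E_n,\qquad\theta\rho_n^2\le s_n^2\le E_n-E_{n+1}.\tag{3.4}$$

*Proof.* Suppose that $x_n\in C$ is defined. Let $q\in\Omega$ and $v=Bx_n-Bq$. Since $T_\mu$ is firmly nonexpansive,
$$\begin{aligned}\|u_n-q\|^2&\le\|x_n-q-\mu v\|^2-\|x_n-u_n-\mu v\|^2\\&\le\|x_n-q\|^2-\|x_n-u_n\|^2-2\mu\alpha\|v\|^2+2\mu\|v\|\|x_n-u_n\|\\&\le\|x_n-q\|^2-\Big(1-\frac\mu{2\alpha}\Big)\|x_n-u_n\|^2.\end{aligned}$$
Pseudomonotonicity gives $\langle Ay_n,y_n-q\rangle\ge0$. The projection inequalities for $t_n$ and $y_n$ therefore yield
$$\begin{aligned}\|t_n-q\|^2&\le\|u_n-q\|^2-\|u_n-t_n\|^2+2\lambda_n\langle Ay_n,y_n-t_n\rangle\\&=\|u_n-q\|^2-\|u_n-y_n\|^2-\|y_n-t_n\|^2+2\langle u_n-\lambda_nAy_n-y_n,t_n-y_n\rangle\\&\le\|u_n-q\|^2-\|u_n-y_n\|^2-\|y_n-t_n\|^2+2bk\|u_n-y_n\|\|t_n-y_n\|\\&\le\|u_n-q\|^2-(1-b^2k^2)\|u_n-y_n\|^2.\end{aligned}$$
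By the parallelogram law, $\|z_n-q\|^2\le\|t_n-q\|^2-\|t_n-z_n\|^2$. Adding the three estimates shows that $q\in C_n$.

Each of $C_n$ and $Q_n$ is cut out of $C$ by an affine inequality, so both are closed and convex. We have $Q_1=C$. If $\Omega\subset Q_n$, then $x_{n+1}$ exists, and its projection inequality gives $\Omega\subset Q_{n+1}$. This proves the first two assertions.

Every $z\in Q_n$ satisfies $\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2$. Taking $z=p$ and $z=x_{n+1}$ gives two of the inequalities in (3.4). The remaining one follows from $x_{n+1}\in C_n$. ∎

**Lemma 3.6.** *For every $n$ we have $\max\{r_E(x_n),r_A(x_n),r_{i(n)}(x_n)\}\le(L-2)s_n$.*

*Proof.* Clearly $r_E(x_n)\le\rho_n$. By Lemma 2.2,
$$r_A(x_n)\le3\|x_n-u_n\|+r_A(u_n)\le\big(3+(ak)^{-1}\big)\rho_n.$$
Since $\|t_n-y_n\|\le bk\|u_n-y_n\|\le\|u_n-y_n\|$, we also have
$$r_{i(n)}(x_n)\le r_{i(n)}(t_n)+2\|x_n-t_n\|\le2\|t_n-z_n\|+2\|x_n-u_n\|+4\|u_n-y_n\|\le5\rho_n.$$
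Now use $ak<1$ and $\rho_n\le s_n/\sqrt\theta$. ∎

The next lemma finds an iterate at which all the weighted residuals are small simultaneously.

**Lemma 3.7.** *For each $N\in\{1,2,4,\dots\}$ there is an $n\in[N,2N)$ with $r(x_n)\le L\sqrt{E_N/N}$.*

*Proof.* Put $\varepsilon=\sqrt{E_N/N}$. By (3.4), $\sum_{N\le l<2N}s_l^2\le N\varepsilon^2$. Bisect the integer interval $[N,2N)$ and keep a half on which the sum of the $s_l^2$ is smallest. Repeat until one integer $n$ remains. Every interval $G$ in this chain contains $n$ and satisfies $\sum_{l\in G}s_l^2\le|G|\varepsilon^2$. By the Cauchy–Schwarz inequality,
$$\sum_{l\in G}s_l\le|G|\varepsilon.\tag{3.5}$$
In particular $s_n\le\varepsilon$, so Lemma 3.6 gives the required bounds for $r_E(x_n)$ and $r_A(x_n)$.

If $1/\beta_i\le N$, the chain contains an interval $G$ of length $1/\beta_i$. By (2.1), some $l\in G$ has $i(l)=i$. Lemma 3.6 and (3.5) give
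$$r_i(x_n)\le r_i(x_l)+2\|x_n-x_l\|\le(L-2)s_l+2\sum_{j\in G}s_j\le L\varepsilon/\beta_i.$$
If $1/\beta_i>N$, then $\beta_ir_i(x_n)\le2\|x_n-p\|/N\le2\sqrt{E_N}/N\le L\varepsilon$. ∎

**Proof of Theorem 3.1.** (a) By (3.4), $\{x_n\}$ is bounded and $\{E_n\}$ is nonnegative and nonincreasing. By Lemma 3.7, some subsequence $\{w_j\}$ of $\{x_n\}$ satisfies $r(w_j)\to0$ and $w_j\rightharpoonup w\in C$. Demiclosedness gives $w\in Fix(J)\cap\bigcap_iFix(S_i)$.

Put $w_j'=P_C(w_j-k^{-1}Aw_j)$. For $y\in C$,
$$\langle Aw_j,y-w_j'\rangle\ge k\langle w_j-w_j',y-w_j'\rangle.$$
Since $w_j-w_j'\to0$ and $\{Aw_j\}$ is bounded, we obtain
$$\liminf_j\langle Aw_j,y-w_j\rangle\ge0.\tag{3.6}$$
If $A$ is $(w,s)$-sequentially continuous, this gives $\langle Aw,y-w\rangle\ge0$. If $A$ is monotone, it gives $\langle Ay,y-w\rangle\ge0$, and Minty's lemma applies. In both cases $w\in\Omega$. Hence
$$R_0\le\|w-x_0\|\le\lim_n\|x_n-x_0\|\le R_0,$$
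so $E_n\to0$. By (3.4), $x_n\to p$ and $\rho_n\to0$. Since $\|t_n-y_n\|\le\|u_n-y_n\|$, the other sequences also converge to $p$.

(b) Put $\delta_n=R_0-\|x_n-x_0\|$. This sequence is nonnegative and nonincreasing, and
$$\delta_n\le d(x_n)\le\|x_n-p\|\le R,\qquad E_n\le2R\delta_n.$$
Let $N$ be a power of two. Applying (2.2) at the iterate given by Lemma 3.7, we get
$$N\omega(\delta_{2N})^2\le2L^2R\delta_N.\tag{3.7}$$
Put $M=8L^2$. We claim that
$$N\omega(\delta_N)^2\le MR\delta_N,\qquad N=1,2,4,\dots\tag{3.8}$$
For $N=1$ this follows from $\delta_1=R_0$ and $\omega(R_0)\le r(x_0)\le3R_0$. Assume it for $N$. If $\delta_{2N}\ge\delta_N/2$, then (3.7) gives it for $2N$. If $\delta_{2N}<\delta_N/2$, the monotonicity of $\omega(t)/t$ gives
$$2N\omega(\delta_{2N})^2\le2N\frac{\delta_{2N}^2}{\delta_N^2}\omega(\delta_N)^2\le2MR\frac{\delta_{2N}^2}{\delta_N}\le MR\delta_{2N}.$$
This proves (3.8).

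Given $n$, take a power of two with $N\le n<2N$. Then
$$n\,\omega\Big(\frac{\delta_N}{2M}\Big)^2\le\frac{2N\omega(\delta_N)^2}{4M^2}\le R\,\frac{\delta_N}{2M},$$
so $\delta_N\le2M\tau_n$. Consequently
$$\|x_n-p\|^2\le E_n\le2R\delta_N\le32L^2R\tau_n.$$
This proves (3.2). It also shows that $E_n\to0$, so the other sequences converge as in (a). ∎

**Remark 3.8.** The proof of [15, Lemma 3.4] shows that $x_n-u_n\to0$ and $u_n-y_n\to0$ for (1.1). Thus $r_A(x_n)\to0$ by Lemma 2.2, and the derivation of (3.6) shows that condition (1.2) always holds there.

**Proof of Theorem 3.2.** Since $\omega(t)\le t/8$, we have $\tau_n\ge\min\{R,64R/n\}$. In particular $\tau_n=R$ for $n\le64$. A method may ignore queries, so we can assume $n\ge64$. Put
$$\delta=\frac{\tau_n}{256},\qquad\sigma=8\sqrt{\frac R{n\tau_n}},\qquad\eta=\frac{\sigma\delta}{8n}.$$
By the lower estimate for $\tau_n$ and by (2.3),
$$0<\sigma\le1,\qquad n\sigma^2\delta=R/4,\qquad\omega(t)\le\sigma t/8\quad(0\le t\le\tau_n).\tag{3.9}$$

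*Step 1: the known data.* Let $f,e_0,\varphi_1,\varphi_2,\dots$ be an orthonormal basis of $H$. Put $h=\sqrt{1-\sigma^2}\,f+\sigma e_0$ and $x_0=Rh$. Define the closed convex set
$$K=\{th+y:\ 0\le t\le\delta,\ \ y\perp f,\ \ y\perp e_0,\ \ \langle y,\varphi_\nu\rangle\ge-\eta\ \ \forall\nu\}$$
and the bifunction
$$F(x,y)=\frac{\operatorname{dist}(y,K)^2-\operatorname{dist}(x,K)^2}{2\mu}.$$
Conditions (H1)–(H4) hold. The resolvent $T_\mu$ is the proximal mapping of $\frac12\operatorname{dist}(\cdot,K)^2$, namely $\frac12(I+P_K)$. Hence $EP(F,0)=K$ and $r_E=\frac12\operatorname{dist}(\cdot,K)$.

*Step 2: the hidden operator.* Let $e_1,\dots,e_{2n}$ be distinct vectors among the $\varphi_\nu$, to be chosen in Step 5. Put $c_i(x)=\langle x,e_i\rangle+i\eta$ for $0\le i\le2n$, and
$$V_ix=x-\big(c_0(x)-c_i(x)\big)_+(e_0-e_i),\qquad1\le i\le2n.$$
Then $V_i=2P_{H_i}-I$ for the half-space $H_i=\{c_0\le c_i\}$, so $V_i$ is nonexpansive. It exchanges the values of $c_0$ and $c_i$ when $c_0>c_i$, and it leaves all other coordinates unchanged. Define
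$$A_j=\frac k2(I-V_j\cdots V_1),\qquad A=A_{2n}.$$
The mapping $A$ is monotone and $k$-Lipschitz. It depends on only finitely many coordinates, so it is $(w,s)$-sequentially continuous.

We have $c_0(V_j\cdots V_1x)=\min_{0\le i\le j}c_i(x)$. Therefore the $2$-Lipschitz function
$$D(x)=c_0(x)-\min_{0\le i\le2n}c_i(x)$$
satisfies $D\le2r_A$. It follows that $VI(H,A)=\bigcap_iH_i$ and $\Omega=K\cap\bigcap_iH_i$. In particular $0\in\Omega$ and $d(x_0)\le R$.

The key property of $A$ is that, for $1\le j\le2n$,
$$|\langle x,e_i\rangle|<\eta/2\ \text{ for all }i\ge j\quad\Longrightarrow\quad Ax=A_jx.\tag{3.10}$$
Indeed, the hypothesis gives $c_j(x)<c_i(x)$ for $i>j$. After $V_1,\dots,V_j$ have been applied, $c_0$ is at most $c_j(x)$. The remaining $V_i$ therefore leave the point fixed.

*Step 3: the error bound.* Let $x\in H$ and $x'=P_Kx=th+y$. Then $\|x-x'\|\le2r(x)$ and
$$D(x')\le D(x)+2\|x-x'\|\le6r(x).$$
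Moreover, $c_0(x')=\sigma t$ and $c_i(x')\ge0$ for $i\ge1$, so $D(x')\le\sigma t\le\sigma\delta$. Hence the point $x'-\sigma^{-1}D(x')h$ lies in $K$ and in every $H_i$. This shows that
$$d(x)\le2r(x)+\min\{\delta,\ 6r(x)/\sigma\}.$$
If $d(x)\le2\delta$, we obtain $r(x)\ge\sigma d(x)/8\ge\omega(d(x))$ by (3.9). If $2\delta<d(x)\le R$, we obtain $r(x)\ge d(x)/4\ge\omega(d(x))$. Thus (2.2) holds.

*Step 4: the nearest solution.* Fix $t\in[0,\delta]$. Among the points $th+y$ of $\Omega$, the one nearest to $x_0$ has $y=\sum_{i=1}^{2n}(\sigma t-i\eta)_+e_i$. Its squared distance from $x_0$ is
$$(R-t)^2+\sum_{i=1}^{2n}(\sigma t-i\eta)_+^2.$$
On $[0,\delta]$, the derivative of this function is at most $-2(R-\delta)+4n\sigma^2\delta=2\delta-R<0$. So the minimum is attained at $t=\delta$, and $p=P_\Omega x_0$ satisfies
$$\langle p,e_i\rangle=\sigma\delta-i\eta\ge\tfrac34\sigma\delta,\qquad1\le i\le2n.\tag{3.11}$$

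*Step 5: the choice of the $e_i$.* Fix a method. We simulate it, answering its $j$th query by $A_j$, which involves only $e_0,\dots,e_j$.

Let $1\le j\le n+1$ and suppose that $e_1,\dots,e_{j-1}$ have been chosen. Then the simulated point $X_j$ is a well-defined random element of $H$. Its coordinates tend to zero for every value of the seed. Hence there is a deterministic index $\nu_j$, larger than those chosen earlier, such that
$$\mathbb P\Big(\sup_{\nu\ge\nu_j}|\langle X_j,\varphi_\nu\rangle|\ge\eta/2\Big)\le\frac1{2(n+1)}.$$
Put $e_j=\varphi_{\nu_j}$. For $e_{n+2},\dots,e_{2n}$ take distinct basis vectors with still larger indices. This determines a nonrandom operator $A$.

With probability at least $1/2$, we have $|\langle X_j,e_i\rangle|<\eta/2$ whenever $j\le n+1$ and $i\ge j$. On this event, (3.10) and induction on $j$ show that the simulated run is the actual run of the method on $A$. By (3.11), on the same event,
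$$\|X_{n+1}-p\|^2\ge\sum_{i=n+1}^{2n}\langle p-X_{n+1},e_i\rangle^2\ge\frac{n\sigma^2\delta^2}4=\frac{R\delta}{16}=\frac{R\tau_n}{4096}.$$
This is (3.3). ∎

**Proof of Corollary 3.3.** The lower bound follows from Theorem 3.2 by taking expectations. With $n$ evaluations of $A$, the iteration (3.1) produces $x_m$ for $m=\lfloor n/2\rfloor+1\ge n/2$. Since
$$n\,\omega(\tau_m/2)^2\le m\,\omega(\tau_m)^2/2\le R\tau_m/2,$$
we have $\tau_m\le2\tau_n$. The upper bound now follows from (3.2) and $6\sqrt2<9$. The special cases follow from (2.4). ∎

**Proof of Proposition 3.4.** Put $\sigma=1/\kappa$ and $g(t)=(t-\sigma/3)_+$. Let $C=\{(s,w,t):|w|\le2\}$, $F=0$, $B=0$, $x_0=(1,1,0)$, and
$$A(s,w,t)=\sigma(t,0,-s),\qquad S_1(s,w,t)=\big(s,\ w\cos(g(t)/4),\ -t/2\big).$$
Take $S_i=I$ for $i\ge2$ and $\xi_i=2/3$ for all $i$, so that $W_n=\frac23S_1+\frac13I$.

The mapping $A$ is linear, monotone and $1$-Lipschitz. A directional derivative of $S_1$ along $(s',w',t')$ has squared norm at most $s'^2+w'^2+(w^2/16+1/4)t'^2$. Hence $S_1$ is a nonexpansive self-mapping of $C$. We have $\Omega=\{(0,w,0):|w|\le2\}$, $d(x_0)=1$ and $r_A=\sigma d$.

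Suppose that $x_n=(s,w,0)$ and $\|x_n-x_0\|\le1/10$. A step of (1.1) with $\alpha_n=0$ and step size $\lambda$ gives
$$v:=x_n-z_n=\Big(\lambda^2\sigma^2s,\ \tfrac23w\big[1-\cos\big(g(\lambda\sigma s)/4\big)\big],\ 0\Big).$$
For $\lambda=1/4$ the second coordinate vanishes. For $\lambda=1/2$ we have $\sigma/10\le g(\lambda\sigma s)\le\sigma/4$, so the first two coordinates both lie between positive absolute multiples of $\sigma^2$. In both cases $0<\|v\|\le\sigma^2$. The lines spanned by these two vectors make an angle of at least $2\psi$, for an absolute constant $\psi>0$.

We can therefore choose $\lambda_n\in\{1/4,1/2\}$ so that the component $v^\perp$ of $v$ orthogonal to $x_n-x_0$ satisfies $\|v^\perp\|\ge\|v\|\sin\psi$. The point
$$q=x_n-\frac{\|v\|^2}{2\|v^\perp\|^2}v^\perp$$
satisfies the inequalities defining $C_n$ and $Q_n$ in (1.1), and
$$\|q-x_0\|^2\le\|x_n-x_0\|^2+\frac{\sigma^4}{4\sin^2\psi}.$$
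As long as the right side is at most $1/100$, we have $q\in C$, so the same bound holds for $\|x_{n+1}-x_0\|^2$. Membership in $C_n\cap Q_n$ does not depend on the third coordinate, so $x_{n+1}$ again has third coordinate zero.

By induction, the iterates stay within $1/10$ of $x_0$ for the first $\lfloor\kappa^4\sin^2\psi/25\rfloor$ steps. Their distance from $\Omega$ is then at least $9/10$. ∎

## References

[1] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] J.M. Borwein, G. Li, M.K. Tam, *Convergence rate analysis for averaged fixed point iterations in common fixed point problems*, SIAM J. Optim., **27**(2017), 1–33.

[3] P.L. Combettes, *Strong convergence of block-iterative outer approximation methods for convex optimization*, SIAM J. Control Optim., **38**(2000), 538–565.

[4] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117–136.

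[5] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[6] S. He, T. Shi, *Strong convergence theorems by generalized CQ method in Hilbert spaces*, arXiv:2001.02194.

[7] G.M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekonom. i Mat. Metody, **12**(1976), 747–756.

[8] G. Marino, H.K. Xu, *Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces*, J. Math. Anal. Appl., **329**(2007), 336–346.

[9] N. Nadezhkina, W. Takahashi, *Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings*, SIAM J. Optim., **16**(2006), 1230–1241.

[10] K. Nakajo, W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl., **279**(2003), 372–379.

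[11] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] C.H.J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247.

[13] P. Tseng, *On linear convergence of iterative methods for the variational inequality problem*, J. Comput. Appl. Math., **60**(1995), 237–252.

[14] M.O. Uba, *A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints*, arXiv:2606.00575.

[15] Y. Yao, Y.-C. Liou, S.M. Kang, *Coupling extragradient methods with CQ methods for equilibrium points, pseudomonotone variational inequalities and fixed points*, Fixed Point Theory, **15**(2014), 311–324.
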